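\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Noise bounds for low-rank tensors by counting monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the Gaussian width bound of Petrov and Zamarashkin on unit tensors of canonical rank two. It consists of the Cauchy--Schwarz inequality, a count of monomials and Markov's inequality, and it yields a sharper estimate, with explicit constants, for every rank in the canonical, Tensor-Train and Tucker formats.
\end{abstract}

\section{Introduction}

Measured data are often denoised by fitting a model with few parameters, such as a low-rank matrix or tensor. The amount of noise that survives the fit depends on how strongly the model can correlate with pure noise. Petrov and Zamarashkin \cite{pz} used this principle to explain why rank-one approximations filter noise better in high dimensions. Their main theorem bounds the correlation of a $d$-dimensional Gaussian $m \times \dots \times m$ tensor with all unit tensors of canonical rank two by $O(\sqrt{md^2 \ln m})$.

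The obstacle is that a unit tensor of rank two may be the sum of two huge, nearly cancelling terms \cite{silva}, so a grid on the factors does not give a grid on the tensors. In \cite{pz} this is overcome by replacing ill-conditioned factors with better conditioned ones, followed by a perturbation analysis of projectors on a grid. That argument is specific to rank two.

The theorem can also be derived from other known results. Rank-two tensors have Tensor-Train ranks at most two, so the covering numbers of Rauhut, Schneider and Stojanac \cite{rss}, which rest on orthogonalized decompositions, can be combined with Dudley's inequality and Gaussian concentration. One can instead use the covering numbers of Zhang and Kileel \cite{zkcover} for polynomial images, which rest on the Petrovskii--Oleinik--Milnor--Thom theorem, or the norming sets in their later work \cite{zknorm}, which rest on bounds for degrees and Hilbert functions of varieties. Each of these routes first replaces the tensors by a finite set.

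The purpose of this paper is to give a proof that needs no finite set, no special decomposition and no algebraic geometry. We observe that the $k$-th powers of all the correlations lie in one linear space of random variables, whose dimension is at most a number of monomials. The sizes of the factors have no effect on that dimension, so the obstacle never appears.

The ingredients have a history. Estimating a maximum through high powers and the dimension of their span is an idea of Barvinok \cite{barorbit,barnorm}, and a related dimension count underlies the norming sets of \cite{zknorm}. The closest probabilistic arguments are the moment methods of Harrow \cite[Section 3]{harrow} and of Dartois and McKenna \cite{dm}, which bound the correlation with rank-one tensors by averaging over a product of spheres. Unit rank-two tensors do not form such a homogeneous space. We therefore orthogonalize with respect to the law of the noise, using the standard reproducing kernel inequality for a finite-dimensional function space. No result of the cited papers is used in the proofs.

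\section{Denoising error definition}

All tensors below are real and $d$-dimensional, of size $m \times \dots \times m$, with the Frobenius inner product $(\cdot,\cdot)_F$. The entries of ${\bf N}$ are independent standard normal variables. Let ${\cal K}$ be the set of tensors whose rank, in the canonical, Tensor-Train or Tucker sense, is at most $R$. When no format is named, rank means canonical rank.

A tensor ${\bf T} \in {\cal K}$ is observed as ${\bf T} + \sigma {\bf N}$ with $\sigma > 0$, and an algorithm returns some $\hat{\bf T} \in {\cal K}$. The quantity of interest is
\begin{equation*}
\varepsilon := \| \hat{\bf T} - {\bf T} \|_F .
\end{equation*}

\section{Gaussian width of polynomial formats}

For a set ${\cal C}$ that contains a tensor of unit norm, put
\begin{equation*}
S({\cal C}) := \sup_{{\bf V} \in {\cal C},\ \|{\bf V}\|_F = 1} \lvert ({\bf N}, {\bf V})_F \rvert .
\end{equation*}
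This is a Lipschitz function of ${\bf N}$, hence a random variable. Its link with denoising is the following reduction, used in \cite{pz}. Suppose that $\hat{\bf T}$ fits the data at least as well as ${\bf T}$ does:
\begin{equation}\label{eq:fit}
\| \hat{\bf T} - ({\bf T} + \sigma {\bf N}) \|_F \leq \| \sigma {\bf N} \|_F .
\end{equation}
Squaring gives $\varepsilon^2 \leq 2\sigma ({\bf N}, \hat{\bf T} - {\bf T})_F$. The set of differences ${\cal K} - {\cal K}$ is closed under scaling, so
\begin{equation}\label{eq:reduction}
\varepsilon \leq 2 \sigma S({\cal K} - {\cal K}).
\end{equation}
For $R = 1$, the set ${\cal K} - {\cal K}$ consists of the tensors of rank at most two.

Only one property of these sets will be needed. For integers $p, \ell \geq 1$, say that ${\cal C}$ has {\it type} $(p, \ell)$ if
\begin{equation*}
{\cal C} \subseteq \{ {\bf F}(x) : x \in \mathbb{R}^p \},
\end{equation*}
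where every entry of the tensor ${\bf F}(x)$ is a homogeneous polynomial of degree $\ell$ in $x$. The set of tensors of rank at most $R$ has type $(Rmd, d)$, as is seen from
\begin{equation}\label{eq:cp}
{\bf F}(x) = \sum_{j=1}^R x_j^{(1)} \otimes \dots \otimes x_j^{(d)}, \qquad x_j^{(s)} \in \mathbb{R}^m .
\end{equation}

\section{Bounds for sets of low-rank tensors}

We first state the result to be proved. It is \cite[Theorem 4.1]{pz}, with an explicit value for the absolute constant.

\begin{theorem}[Rank-two width bound]\label{th:main}
Let $\mu = 2\sqrt{2}$. For all $m, d \geq 1$ and $t \geq 0$,
\begin{equation*}
\mathbb{P} \Big\{ \sup_{\operatorname{rank}({\bf V}) \leq 2,\ \|{\bf V}\|_F = 1} ({\bf N}, {\bf V})_F > \mu \sqrt{m d^2 \ln m} + t \Big\} \leq e^{-t^2/4} + 2 e^{-m^{d/2}/8}.
\end{equation*}
For $m \geq 2$ the second term on the right can be omitted.
\end{theorem}

The plan has two steps.
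\begin{itemize}
\item Each even moment of the supremum is at most the same moment of one normal variable, multiplied by a number of monomials.
\item Summing these bounds with a geometric series gives an exponential moment, and hence the tail.
\end{itemize}

\begin{lemma}[Moments of the supremum]\label{lemma:moments}
Let ${\cal C}$ have type $(p,\ell)$, and let $D_k$ be the number of monomials of degree $\ell k$ in $p$ variables. Then for every integer $k \geq 0$,
\begin{equation*}
\mathbb{E}\, S({\cal C})^{2k} \leq 2^k k! \, D_k .
\end{equation*}
\end{lemma}
\begin{proof}
For $k = 0$ both sides equal one, so let $k \geq 1$. Expand in the monomials of $x$:
\begin{equation}\label{eq:expand}
({\bf N}, {\bf F}(x))_F^k = \sum_{\lvert \alpha \rvert = \ell k} x^\alpha f_\alpha({\bf N}).
\end{equation}
The $D_k$ coefficients $f_\alpha$ are polynomials in the entries of ${\bf N}$ and do not depend on $x$. Choose a basis $e_1, \dots, e_r$ of their span, $r \leq D_k$, that is orthonormal for the inner product $\mathbb{E}[f({\bf N}) g({\bf N})]$ on polynomials.

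Let ${\bf V} \in {\cal C}$ have unit norm. By (\ref{eq:expand}) there are numbers $c_j = c_j({\bf V})$ such that $({\bf N}, {\bf V})_F^k = \sum_j c_j e_j({\bf N})$ identically in ${\bf N}$. Since $({\bf N}, {\bf V})_F$ is standard normal,
\begin{equation*}
\sum_{j=1}^r c_j^2 = \mathbb{E}\, ({\bf N}, {\bf V})_F^{2k} = 1 \cdot 3 \cdots (2k-1) \leq 2^k k! .
\end{equation*}
By the Cauchy--Schwarz inequality, for every value of ${\bf N}$,
\begin{equation*}
({\bf N}, {\bf V})_F^{2k} \leq 2^k k! \sum_{j=1}^r e_j({\bf N})^2 .
\end{equation*}
The right side does not depend on ${\bf V}$, so it bounds $S({\cal C})^{2k}$. Its expectation is $2^k k! \, r$.
\end{proof}

We now sum over $k$.

\begin{theorem}[Width bound for a polynomial format]\label{th:general}
If ${\cal C}$ has type $(p, \ell)$, then for all $t \geq 0$,
\begin{equation*}
\mathbb{P} \big\{ S({\cal C}) > 2 \sqrt{p \ln (2\ell)} + t \big\} \leq e^{-t^2/4}.
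\end{equation*}
\end{theorem}
\begin{proof}
Write $S = S({\cal C})$ and $q = 1 - \frac{1}{2\ell}$, so that $q^\ell \geq \frac12$ by Bernoulli's inequality. Lemma \ref{lemma:moments} gives
\begin{equation*}
\mathbb{E}\, e^{S^2/4}
= \sum_{k \geq 0} \frac{\mathbb{E}\, S^{2k}}{4^k k!}
\leq \sum_{k \geq 0} \frac{D_k}{2^k}
\leq \sum_{k \geq 0} D_k q^{\ell k}
\leq \sum_{\alpha \in \mathbb{Z}_{\geq 0}^p} q^{\lvert \alpha \rvert}
= \frac{1}{(1-q)^{p}} = (2\ell)^p .
\end{equation*}
With $a = 2\sqrt{p \ln(2\ell)}$, the right side is $e^{a^2/4}$. By Markov's inequality,
\begin{equation*}
\mathbb{P}\{ S > a + t \} \leq e^{a^2/4 - (a+t)^2/4} \leq e^{-t^2/4}. \qedhere
\end{equation*}
\end{proof}

It remains to insert the parameters of rank two.

\begin{proof}[Proof of Theorem \ref{th:main}]
For $m = 1$ the claimed bound exceeds one. For $m \geq 2$, apply Theorem \ref{th:general} to (\ref{eq:cp}) with $R = 2$, that is, with $p = 2md$ and $\ell = d$. Since $2d \leq 2^d \leq m^d$, the threshold satisfies
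\begin{equation*}
2 \sqrt{2md \ln(2d)} \leq 2\sqrt{2}\, \sqrt{m d^2 \ln m}. \qedhere
\end{equation*}
\end{proof}

\section{Higher ranks and the empirical bounds}

Ranks $R > 1$ were studied numerically in \cite[Section 5]{pz}. In our notation, the experiments suggested that, under (\ref{eq:fit}), the error $\varepsilon / \sigma$ is at most of order
\begin{equation}\label{eq:empirical}
\sqrt{R m d \ln d}, \qquad \sqrt{R^2 m d \ln d}, \qquad \sqrt{R^d m d \ln d}
\end{equation}
for the canonical, Tensor-Train and Tucker formats respectively.

Theorem \ref{th:general} applies to all three. A Tensor-Train tensor is multilinear in $d$ cores with at most $R^2 m$ entries each. A Tucker tensor is multilinear in one core with $R^d$ entries and $d$ matrices of size $m \times R$. Smaller ranks are included by padding with zeros. Thus ${\cal K}$ has type
\begin{equation}\label{eq:types}
(p, \ell) =
\begin{cases}
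(Rmd,\ d) & \text{in the canonical format,} \\
(R^2 md,\ d) & \text{in the Tensor-Train format,} \\
(R^d + Rmd,\ d+1) & \text{in the Tucker format.}
\end{cases}
\end{equation}

\begin{corollary}[Denoising at any rank]
Let $(p,\ell)$ be given by (\ref{eq:types}) and let $t \geq 0$. With probability at least $1 - e^{-t^2/4}$, all pairs ${\bf T}, \hat{\bf T} \in {\cal K}$ that satisfy (\ref{eq:fit}) obey
\begin{equation*}
\| \hat{\bf T} - {\bf T} \|_F \leq \sigma \big( 4 \sqrt{2 p \ln(2\ell)} + 2t \big).
\end{equation*}
\end{corollary}
\begin{proof}
If ${\bf F}$ parametrizes ${\cal K}$, the map $(x,y) \mapsto {\bf F}(x) - {\bf F}(y)$ shows that ${\cal K} - {\cal K}$ has type $(2p, \ell)$. Combine Theorem \ref{th:general} with (\ref{eq:reduction}).
\end{proof}

For $d \geq 2$ this proves the three upper bounds (\ref{eq:empirical}), with $R^d + Rmd$ in place of $R^d md$ in the last one. For the Tensor-Train and Tucker formats, comparable estimates follow from the covering numbers in \cite{rss}. For the canonical format of general rank, the bounds in \cite{zkcover} and \cite{zknorm} lead to the factors $d \ln m$ and $\ln(Rmd)$, respectively, where the corollary has $\ln(2d)$.

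\section{Discussion}

The rank-two theorem of \cite{pz} has been obtained from the number of parameters and the degree of the parametrization alone. The same proof lowers the threshold from order $\sqrt{md^2 \ln m}$ to order $\sqrt{md \ln(2d)}$, removes the second term of the probability bound, and lifts the restriction on the rank. Cancellation between large factors is harmless: the coefficients $x^\alpha$ in (\ref{eq:expand}) may be huge, but the norm of the coefficient vector in the orthonormal basis is fixed by $\|{\bf V}\|_F = 1$.

Normality was used only through the moments of a single correlation. Theorem \ref{th:general} therefore holds, with the same proof, for any noise with a density such that $\mathbb{E}\,({\bf N},{\bf V})_F^{2k} \leq 2^k k!$ for all unit ${\bf V}$ and all $k$, even if its entries are dependent. As in \cite{pz}, the denoising conclusion assumes (\ref{eq:fit}), and we make no claim that a particular algorithm achieves that condition.

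\end{document}
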